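# OFF-POLICY EVALUATION WITHOUT A USER MODEL COSTS AT MOST THE SQUARE OF A TWO-USER TEST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Evaluating a dialogue controller from logs seems to require a model of what users say. We bound the cost of having none. The user has $S$ hidden states, the assistant has $A$ acts, conversations last $T$ turns, and replies follow arbitrary unknown distributions on a set of any size. The logging policy may be known, unknown or confounded. Let $m$ be the number of logs needed to distinguish two fully specified instances whose target values differ by more than $\varepsilon$. Any estimator with error $\varepsilon/2$ needs $\Omega(m)$ logs. We prove that $\tilde O(S^3AT^6\max\{m,\varepsilon^{-2}\}^2)$ logs suffice for error $3\varepsilon$. The estimator needs no simulator, intent labels, state abstraction or function class, and the bound does not depend on the number of possible replies. The exponent 2 on $m$ is optimal. When reply laws may vary by turn, the problem reduces to one with $2S+1$ replies per turn. We also show that, without a function class, a decodable user and an unconfounded logger do not change which problems are polynomially tractable. The results are statistical, and the estimator is not computationally efficient.

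## 1 INTRODUCTION

A logged conversation records what a user said and hides what they meant. To predict how a new controller would fare, an evaluator must recombine pieces of different conversations, which requires knowing which pieces are interchangeable. In natural language almost no reply occurs twice, so counting gives no guidance.

The IM-DR estimator (Anonymous, 2026) obtains this guidance from an intent belief, a hand-built summary of the history and a user model. Its bias bound depends on the errors of all three. Its authors ask what an evaluator should keep from a history, and they leave natural-language logs open. Theory for partially observed off-policy evaluation (OPE) makes a similar commitment, usually by assuming a class that contains the true model or suitable value functions.

We ask what is possible without that commitment. Suppose the user has finitely many hidden states, but nothing is known about how a state is expressed in words. One obstacle is plain: two users with different target values may produce nearly identical logs. A second obstacle seems just as serious, since the evaluator must also learn the users' language.

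Our main theorem says that the second obstacle at most squares the first. Up to polynomial factors in the hidden structure and the accuracy, evaluation costs at most the square of testing between two fully specified instances. This holds for every set of hidden dynamics, every history-dependent target and every known lower bound on the logger's action probabilities. A three-turn example shows that the square is necessary.

The theorem characterizes polynomial sample complexity in this setting. It also lifts tabular guarantees to unrestricted vocabularies and covers logs with missing propensities. As an application, users with $K$ unlabelled, arbitrarily similar intents can be evaluated from polynomially many logs under constant per-turn overlap (Section 5).

## 2 BACKGROUND AND NOTATION

**Conversations with a hidden state.** A conversation starts in a fixed state $s_0$. At turn $t\le T$ the controller chooses an act $a_t\in[A]$. The user then moves to $s_t\in[S]$ and replies $u_t\in\mathcal U$:
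$$s_t\sim\theta_t(\cdot\mid s_{t-1},a_t),\qquad u_t\sim p_{e(t,s_t)}.$$
The set $\mathcal U$ is finite but arbitrarily large, for example all strings up to a given length. A shared utterance realizer is absorbed into the user, and the state may hold an intent, a mood or a memory.

The known map $e$ assigns each pair $(t,s)$ to a *slot*, and each slot has one reply law. Slots may be all distinct or shared between turns. A known map $o_t(s_t)$ gives any structured signal, such as an acceptance or a rating. It may be constant.

The transcript is $\tau=(a_t,o_t(s_t),u_t)_{t\le T}$. The visible history $h_t$ is its part before turn $t$, and the full history $\bar h_t$ adds $s_1,\dots,s_{t-1}$. The target $\pi'(a\mid h_t)$ and the reward $R(\tau)\in[0,1]$ are known and otherwise arbitrary.

**Logs and the problem.** We observe $n$ independent transcripts from a logger
$$\pi_b(a\mid\bar h_t)=\alpha(a\mid h_t)+\xi(h_t)\,v_t(a\mid\bar h_t),\qquad \xi(h_t)=1-\sum_a\alpha(a\mid h_t)\ge0 .$$
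Here $\alpha\ge0$ is known and $v$ is an arbitrary unknown probability kernel. The case $\xi\equiv0$ is a known logger. A constant $\alpha$ describes an unknown, possibly confounded logger with a guaranteed amount of exploration.

An *instance* is $M=(\theta,p,v)$. The dynamics $\theta$ lie in an arbitrary known set $\Theta$, which holds all structural assumptions. The laws $p$ and $v$ are unrestricted. We write $P_M$ for the law of a logged transcript, $P_n$ for the empirical law of the logs, and $V(M)$ for the expected reward under $\pi'$. Let $n^*(\varepsilon)$ be the least $n$ at which some estimator has error at most $\varepsilon$ with probability at least $3/4$ on every instance.

**Two-user tests.** With $H^2(P,Q)=\sum_\tau(\sqrt{P(\tau)}-\sqrt{Q(\tau)})^2$, define
$$\omega(\gamma)=\sup\{|V(M)-V(M')|:\ H(P_M,P_{M'})\le\gamma\},$$
$$m(\varepsilon)=\sup\{H^{-2}(P_M,P_{M'}):\ |V(M)-V(M')|>\varepsilon\},$$
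where $\sup\emptyset=0$. Up to constants, $m(\varepsilon)$ is the cost of the hardest test between two known instances whose values differ by more than $\varepsilon$.

**A distance for one statistic.** For $g$ with values in $[0,1]$, write $Pg$ for its mean and $d_g(P,Q)=|\sqrt{Pg}-\sqrt{Qg}|$. This satisfies the triangle inequality. For nonnegative random variables $X,Y$ we also have
$$d_g^2\le|Pg-Qg|\le2d_g,\qquad (\sqrt{\mathbb EX}-\sqrt{\mathbb EY})^2\le\mathbb E(\sqrt X-\sqrt Y)^2, \tag{1}$$
the last by Cauchy–Schwarz. The letter $C$ denotes absolute constants. The notation $\tilde O$ hides logarithms of the displayed parameters and never of $|\mathcal U|$.

## 3 RELATED WORK

**Dialogue and partially observed OPE.** ENIGMA (Jiang et al., 2021) and IM-DR (Anonymous, 2026) evaluate dialogue policies through a chosen representation. Polynomial guarantees with rich observations use function classes together with coverage and revealing conditions (Uehara et al., 2023; Zhang & Jiang, 2024). For history-dependent targets, Zhang & Jiang (2025) use a realizable model class and pay its log-cardinality. Hu & Wager (2023) use mixing instead, and Kwon et al. (2022; 2024) treat a small number of fixed latent contexts. Recent exponential lower bounds use two models (Jajoo, 2026; Luo et al., 2026). In our setting, every superpolynomial lower bound has a two-model proof.

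**From latent to rich observations.** Amortila et al. (2024) ask whether tractability with observed latent states transfers to rich observations, and show that it often fails. Jia et al. (2024), building on Foster et al. (2022), bound evaluation under value realizability by concentrability in an aggregated Markov model. Theorem 5.5 borrows their device of hiding states in random blocks. That unknown propensities can defeat estimation goes back to Robins & Ritov (1997). Our contribution is an upper bound that polynomially matches these obstructions for every set of hidden dynamics.

**Two-point bounds.** The Hellinger modulus determines minimax rates for linear functionals over convex classes (Donoho & Liu, 1991; Juditsky & Nemirovski, 2009). Our class is nonconvex and the value is nonlinear. For nonlinear functionals, moment matching can give much stronger lower bounds (Lepski et al., 1999), and Theorem 5.3 uses that method.

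**Regularity and compression.** We adapt the boosting proof of the regularity lemma of Trevisan et al. (2009). Tests that depend on the current approximation appear in Dwork et al. (2021). Marcussen et al. (2025) and Dwork & Tankala (2025) replace indistinguishable distributions by statistically close proxies. Our proxies must also remain instances with the same hidden dynamics and nearly the same counterfactual value, and our tests must be built from the logs. We control those tests by sample compression (Littlestone & Warmuth, 1986). Lemma A.1 is a robust version of a known bound for threshold tests (Pensia et al., 2024).

## 4 METHOD: FITTING A USER TO SELF-GENERATED TESTS

**Problem and key idea.** Consider users who only repeat replies found in the logs. This class is far too large to fit by likelihood. We fit it against a much smaller family of tests, generated by running the known controller on scripts of logged replies. We will show that any two users who pass these tests have similar target values, even when they are far apart in total variation.

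**Parameters.** Fix $\gamma\in(0,1/2]$ and a default reply $u_0$. Let $\Sigma$ consist of $u_0$ and all logged replies. Set
$$L=\log_2\frac8\gamma,\quad \Delta=\frac{\gamma}{7\sqrt L},\quad \eta=\frac{\Delta}{20T},\quad \zeta=\frac{\eta^4}{48},\quad J=\Big\lceil\frac{4ST\log(A(nT+1))}{\eta^2}\Big\rceil .$$
Choose $\Theta_0\subseteq\Theta$ so that each $\theta\in\Theta$ has a representative whose transition rows are all within $\eta^2$ of its own in total variation. Taking one point from each occupied grid cell gives $\log|\Theta_0|\le TS^2A\log(1+S/\eta^2)$.

**Sketches and their tests.** A *sketch* has two sides $i=1,2$. Side $i$ consists of $\theta^i\in\Theta_0$, positive functions $w^i_e$ on $\mathcal U$, and positive probability kernels $\tilde v^i_t$. It defines a *proxy* $\tilde M^i=(\theta^i,q^i,\tilde v^i)$ with logger $\tilde\pi^i_b=\alpha+\xi\tilde v^i$ and reply laws
$$q^i_e(u)=w^i_e(u)\mathbf 1\{u\in\Sigma\}/Z^i_e,\qquad Z^i_e=\sum_{u\in\Sigma}w^i_e(u).$$
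Choose offsets $\beta^i_e\in[-n,n]$ that are multiples of $\gamma/(16T)$. For any transcript define
$$\ell^i(\tau)=\sum_{s_1,\dots,s_T}\prod_{t}\tilde\pi^i_b(a_t\mid\bar h_t)\,\theta^i_t(s_t\mid s_{t-1},a_t)\,w^i_{e(t,s_t)}(u_t)\exp(-\beta^i_{e(t,s_t)}),$$
where the sum is over paths consistent with the signals in $\tau$. Put $\tilde r=(\ell^1-\ell^2)/(\ell^1+\ell^2)$, with $0/0=0$. The *tests of the sketch* are the indicators
$$\mathbf 1\{\pm\tilde r\ge c\},\qquad c\in\{\gamma/4,\gamma/2,\gamma,2\gamma,\dots\}\cap(0,1],$$
over all choices of offsets. The offsets stand in for $\log Z^i_e$, which would depend on the whole sample.

**Probes.** A *script* $x$ gives a reply $x_{t,s}$ for each turn and state. Fix dynamics, a controller, a script and a function $g$ of the transcript with values in $[0,1]$. The *continuation value* of a partial conversation is the mean of $g$ when the conversation is completed with all remaining replies read from the script. We use it in two ways.

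- A *reply probe* $\phi(u)$ is the continuation value of $(\bar h_t,a_t,s_t,u)$, with everything except $u$ fixed. It belongs to slot $e(t,s_t)$.
- An *act probe* $\psi(\bar h_t,a)$ is the continuation value of $(\bar h_t,a)$, as a function of both arguments. It belongs to turn $t$.

An *admissible* probe for side $i$ uses $\theta^i$, and its script and fixed history contain only replies in $\Sigma$. It is either a probe of either kind using $\tilde\pi_b^i$ and a test of the sketch, or a reply probe using $\pi'$ and $g=R$.

**Updates.** Initial sketches have any $\theta^1,\theta^2\in\Theta_0$, all $w^i_e\equiv1$, and uniform $\tilde v^i_t$. An update chooses a side, an admissible probe, and a factor $\lambda=\sqrt{k/k'}$ with integers $1\le k,k'\le1+1/\zeta$. For a reply probe it multiplies $w^i_e$ by $1+(\lambda-1)\phi$. For an act probe it multiplies $\tilde v^i_t$ by $1+(\lambda-1)\psi$ and renormalizes over acts at each history.

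**The estimator.** A *candidate* is an instance with dynamics in $\Theta_0$ and reply laws supported on $\Sigma$. The candidates form a compact set, so the minimum below is attained.

> **Algorithm 1**
> 1. Let $\mathcal G$ contain the tests of all sketches reachable in at most $J$ updates.
> 2. Choose a candidate $\hat M$ minimizing $\max_{g\in\mathcal G}d_g(P_{\hat M},P_n)$.
> 3. Return $\hat V=V(\hat M)$.

The algorithm does not need to know $\omega$ or $m$.

## 5 THEORY

Full proofs are in Appendix A.

**Theorem 5.1 (Evaluation without a user model).** *Let $\gamma,\delta\in(0,1/2]$ and $\Lambda=\log(nSAT/(\gamma\delta))$. There is an absolute constant $C_0$ such that, if*
$$n\ge C_0\,S^3AT^6\gamma^{-4}\Lambda^4, \tag{2}$$
*then on every instance $M$, with probability at least $1-\delta$,*
$$|\hat V-V(M)|\le2\omega(\gamma)+\gamma .$$

In particular, $\hat V\pm(2\omega(\gamma)+\gamma)$ has finite-sample coverage, although every component was fitted on the same logs.

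**Corollary 5.2 (Quadratic law).** *For every $\Theta,\mathcal U,e,o,\alpha,\pi',R$ and every $\varepsilon\in(0,1)$,*
$$n^*(\varepsilon/2)\ge m(\varepsilon)/4,\qquad n^*(3\varepsilon)\le\tilde O\big(S^3AT^6\max\{m(\varepsilon),\varepsilon^{-2}\}^2\big).$$
*Thus a family of evaluation problems has sample complexity polynomial in $S,A,T,1/\varepsilon$ if and only if its two-user testing complexity is polynomial.*

*Proof sketch.* Take two candidates that agree on $\mathcal G$. Update a sketch until its proxies agree with them on the target value and on the proxies' own likelihood-ratio tests. An entropy potential allows at most $J$ updates. The proxies must then be close in Hellinger distance, so $\omega$ bounds their value gap. Each test names only $\tilde O(\gamma^{-2})$ logged replies, suppressing $S,A,T$. Estimating all tests to accuracy about $\gamma$ therefore takes $\tilde O(\gamma^{-4})$ logs. The lower bound is Le Cam's. □

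**Theorem 5.3 (The square is necessary).** *For every integer $N\ge2$ there is a problem with $T=A=3$, $S=O(\log^2N)$, $|\mathcal U|=N$ and a known logger such that, for all $\varepsilon\in(0,1/2)$,*
$$m(\varepsilon)=O(N\log^2N)\qquad\text{and}\qquad n^*(\varepsilon)>N^2 .$$

The exponent of $m$ therefore cannot be lowered, even with arbitrary polynomial factors in $S,A,T$ and a constant-factor loss in accuracy. A polynomial factor in $A$ is also necessary (Section A.5). The user's vocabulary may be unrestricted, but the assistant must influence the user through a limited set of acts.

The next result turns Corollary 5.2 into a reduction to tabular problems. Let $n_{\rm tab}(\varepsilon)$ be the largest sample complexity obtained by restricting the replies at each turn to a known subset of $\mathcal U$ of size at most $2S+1$.

**Theorem 5.4 (Small vocabularies are the hardest, up to a square).** *If no slot is shared between turns, then $m(\varepsilon)\le4n_{\rm tab}(\varepsilon/2)$. Hence*
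$$n^*(3\varepsilon)\le\tilde O\big(S^3AT^6\max\{n_{\rm tab}(\varepsilon/2),\varepsilon^{-2}\}^2\big).$$

One might hope to do better when replies determine the hidden state and the logger sees only the transcript. Call an instance *transparent* if $s_t$ is a function of $(t,u_t)$ and $\pi_b$ depends only on $h_t$. To represent variation in wording, append to each reply a tag in $[N]$ that $\pi'$, $R$ and $\alpha$ ignore.

**Theorem 5.5 (Decodability and unconfoundedness).** *Suppose distinct states at the same turn have distinct slots. Let $m$ refer to the untagged problem, with confounding allowed as in Section 2. For every $N$, the upper bound of Corollary 5.2 holds for the tagged problem with this $m$. Conversely, if $n<m(\varepsilon)/16$ and $N$ is large enough, no estimator has error at most $\varepsilon/2$ with probability $3/4$ on all transparent tagged instances.*

So, with unrestricted wording, an unknown unconfounded logger permits polynomial evaluation exactly when a logger that sees the hidden state does.

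Finally, consider a user with a fixed unlabelled intent $z\in[K]$, drawn from an unknown prior. Given $z$, the act and the past, the reply has an unknown law $p_{t,z,a_t}$. This is our model with $s_t=(z,a_t)$, distinct slots and no signals.

**Corollary 5.6 (Unlabelled intents).** *Suppose the logger is known and $\pi_b(a\mid h_t)\ge1/\rho$ for all acts and histories, where $\rho\ge2$. For every history-dependent target,*
$$n^*(\varepsilon)\le\tilde O\big(T^6(2K/\varepsilon)^{C(\rho)}\big),$$
*where $C(\rho)$ depends only on $\rho$. No separation between intents is required.*

Importance sampling can need order $\rho^T$ logs here. For the related online problem, Kwon et al. (2022) obtain $\mathrm{poly}(A)+\mathrm{poly}(K,T)^{\min(K,T)}$ with a constant number of replies. Their bound is better for large act sets.

**Limitations.** Algorithm 1 is an exhaustive search, and its powers of $S,A,T$ are not optimized. It assumes that the user has at most $S$ hidden states. It evaluates $\pi'$ and $\alpha$ on recombined histories, and such access to $\pi'$ is necessary in general (Zhang & Jiang, 2025). The example in Theorem 5.3 shares slots between turns and has a deterministic logger. We do not know whether the square is necessary when all slots are distinct.

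## 6 CONCLUSION

For users with finitely many hidden states, not knowing their language costs at most a square in sample size, up to polynomial factors. Sometimes the full square must be paid. The features worth keeping from a reply can be generated from the controller, the reward and the logs. Whether polynomial evaluation is possible is then decided by pairs of fully specified instances. Computing these features efficiently for useful classes of dynamics remains open.

## A PROOFS

Sections A.1–A.3 assume (2). We use $\eta^{-2}\le CT^2\Lambda\gamma^{-2}$ and $J\le CST^3\Lambda^2\gamma^{-2}$.

### A.1 A sketch tests its own proxies

**Lemma A.1.** *If a sketch reachable in at most $J$ updates has $H(P_{\tilde M^1},P_{\tilde M^2})>\gamma$, then one of its tests has $d_g(P_{\tilde M^1},P_{\tilde M^2})>\Delta$.*

*Proof.* Write $P^i=P_{\tilde M^i}$, $\mu=(P^1+P^2)/2$ and $r=(P^1-P^2)/(P^1+P^2)$. Each update multiplies a weight by a number between $1$ and $\lambda$. Hence
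$$|\log Z^i_e|\le\log(nT+1)+J\log(1+1/\zeta)\le n$$
by (2), and we may choose offsets within $\gamma/(16T)$ of $\log Z^i_e$.

On the support of $\mu$, each $\ell^i$ is then within a factor $\exp(\gamma/16)$ of $P^i$. Since $r=\tanh(\frac12\log(P^1/P^2))$, we get $|\tilde r-r|\le\gamma/16$. If one probability vanishes, then $\tilde r=r$.

We have $H^2\le2\mathbb E_\mu r^2$, so $\mathbb E_\mu\tilde r^2\ge(2^{-1/2}-1/16)^2\gamma^2$. Removing the region $|\tilde r|<\gamma/4$ leaves at least $\gamma^2/3$. Every remaining value of $|\tilde r|$ lies in $[c,2c)$ for one of at most $L$ thresholds. Therefore some $E=\{\pm\tilde r\ge c\}$ satisfies $c^2\mu(E)\ge\gamma^2/(24L)$.

On $E$ we have $\pm r\ge3c/4$, so $|P^1(E)-P^2(E)|\ge\frac32c\mu(E)$. Also $\sqrt{P^1(E)}+\sqrt{P^2(E)}\le2\sqrt{\mu(E)}$. Dividing gives $d_{\mathbf 1_E}\ge\frac34c\sqrt{\mu(E)}>\Delta$. □

### A.2 Agreement on the tests controls the value

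**Lemma A.2.** *If candidates $M^1,M^2$ satisfy $d_g(P_{M^1},P_{M^2})\le\Delta/2$ for all $g\in\mathcal G$, then $|V(M^1)-V(M^2)|\le\omega(\gamma)+4T\eta$.*

*Proof.* Write $M^i=(\theta^i,p^i,v^i)$ and start from the initial sketch with these dynamics. To each admissible probe for side $i$ attach numbers $X,Y\in[0,1]$. For a reply probe in slot $e$, let $X=p^i_e\phi$ and $Y=q^i_e\phi$. For an act probe at turn $t$, let
$$X=\mathbb E_{M^i}\Big[\xi(h_t)\sum_av^i_t(a\mid\bar h_t)\psi(\bar h_t,a)\Big],$$
and define $Y$ by replacing $v^i_t$ with $\tilde v^i_t$ inside the brackets. Both expectations use the logged history law of $M^i$. Call the probe *violated* if $|\sqrt X-\sqrt Y|>\eta$.

*Step 1: violations can be removed in $J$ updates.* Consider
$$\Psi=\sum_{i,e}\mathrm{KL}(p^i_e\|q^i_e)+\sum_{i,t}\mathbb E_{M^i}\big[\xi(h_t)\,\mathrm{KL}\big(v^i_t(\cdot\mid\bar h_t)\,\|\,\tilde v^i_t(\cdot\mid\bar h_t)\big)\big].$$
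It is nonnegative and initially at most $2ST\log(A(nT+1))$. A reply update changes it by
$$\log(1+(\lambda-1)Y)-p^i_e\log(1+(\lambda-1)\phi)\le(\lambda-1)Y-X\log\lambda\le\lambda Y+X/\lambda-X-Y .$$
We used $\log(1+(\lambda-1)\phi)\ge\phi\log\lambda$ and $\log\lambda\ge1-1/\lambda$. For an act update, apply the same calculation at each history and average with weight $\xi$. The same bound results.

Let $X'=\zeta(\lfloor X/\zeta\rfloor+1)$, define $Y'$ likewise, and take $\lambda=\sqrt{X'/Y'}$. This factor is allowed, and
$$\lambda Y+X/\lambda\le2\sqrt{X'Y'}\le2\sqrt{XY}+2\sqrt{3\zeta}=2\sqrt{XY}+\eta^2/2 .$$
Updating on a violated probe thus lowers $\Psi$ by more than $\eta^2/2$. After at most $J$ updates we reach a sketch with no violated admissible probe. Fix this sketch.

*Step 2: the proxies agree with the candidates.* Fix a side $i$ and a test $g$ of the sketch. Order the act and reply draws as $a_1,u_1,\dots,a_T,u_T$. Hybrid $j$ uses $M^i$ for the first $j$ draws and $\tilde M^i$ for the rest. All hybrids use $\theta^i$. Later replies can be read from a script with independent entries $x_{t,s}\sim q^i_{e(t,s)}$, because a conversation uses each entry at most once.

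If consecutive hybrids differ at a reply, their means of $g$ are $\mathbb EX$ and $\mathbb EY$ for a random admissible reply probe. The randomness is in the prefix and the script.

If they differ at an act, then given the script their means are $W+X$ and $W+Y$ for an admissible act probe. Here $W\ge0$ is the common contribution of $\alpha$, and adding it can only reduce the difference of square roots.

By (1), consecutive hybrids are within $\eta$ in $d_g$. Hence
$$d_g(P_{M^i},P_{\tilde M^i})\le2T\eta .$$
The same argument for $\pi'$ and $R$ has only $T$ reply steps. With (1), it gives $|V(M^i)-V(\tilde M^i)|\le2T\eta$.

*Step 3: the proxies are close.* Every test of the sketch is in $\mathcal G$, so it satisfies $d_g(P_{\tilde M^1},P_{\tilde M^2})\le\Delta/2+4T\eta<\Delta$. Lemma A.1 gives $H(P_{\tilde M^1},P_{\tilde M^2})\le\gamma$. Both proxies are instances, so their values differ by at most $\omega(\gamma)$. Step 2 finishes the proof. □

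### A.3 Some candidate represents the true user

**Lemma A.3.** *Consider a finite independent family of random variables containing an i.i.d. sample of size $N$ from $\nu$, with empirical law $\nu_N$. Let a function $\phi$ with values in $[0,1]$ be determined by $k$ members of the family at fixed indices. With probability at least $1-2\exp(-y)$,*
$$d_\phi(\nu_N,\nu)\le\sqrt{k/N}+\sqrt{y/N}.$$

*Proof.* Condition on the $k$ members, and replace those in the sample by fresh copies. The sample mean changes by at most $k/N$, so its square root changes by at most $\sqrt{k/N}$.

For i.i.d. variables in $[0,1]$ with mean $b$, Hoeffding (1963, Theorem 1) bounds either tail of the sample mean at $a$ by $\exp(-N\,\mathrm{kl}(a,b))$, where $\mathrm{kl}$ is the binary relative entropy. Now use $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$. □

**Lemma A.4.** *With probability at least $1-\delta$, some candidate $M^\circ$ satisfies*
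$$\max_{g\in\mathcal G}d_g(P_{M^\circ},P_n)\le3T\eta,\qquad |V(M^\circ)-V(M)|\le\omega(\gamma)+3T\eta .$$

*Proof. Step 1: describing a test.* A test is determined by two elements of $\Theta_0$, at most $J$ updates, and its final offsets, threshold and sign. Each update names at most $2ST$ replies. Its other choices have $\exp(O(ST\Lambda))$ possibilities. A test depends on the data only through its named replies, because probes use scripts and likelihoods use offsets.

Specify each named reply by its position in a list of length at most $nST^2+1$. There are then at most $\exp(D)$ descriptions, each naming at most $D$ replies, where
$$D=CS^2AT^4\gamma^{-2}\Lambda^3 .$$
This remains true if a description includes one extra script. First use the list of logged replies and $u_0$, treating each transcript as one variable. Lemma A.3 and a union bound give, with probability at least $1-\delta/4$,
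$$d_g^2(P_n,P_M)\le CD/n\le\eta^2\qquad\text{for all }g\in\mathcal G. \tag{3}$$

*Step 2: the candidate.* Write $M=(\theta,p,v)$. Generate the logs by giving each slot an independent stack of $nT$ draws from $p_e$, read in order whenever the slot is used. Let $N_e$ be the number read. Every reply in $\Sigma$ is $u_0$ or a stack entry.

Let $\mu_{t,s}$ be the probability that $s_t=s$ in a logged conversation, and put $\kappa=\eta^2/(2S)$. A slot is *rare* if $\mu_{t,s}<\kappa$ for all its pairs $(t,s)$. By the binomial Chernoff bound, except with probability $ST\exp(-n\kappa/8)\le\delta/4$, every other slot has
$$N_e\ge\tfrac n2\max_{(t,s):\,e(t,s)=e}\mu_{t,s}\ge n\kappa/2. \tag{4}$$
Let $\hat p_e$ be the point mass at $u_0$ for rare slots, and the empirical law of the $N_e$ entries read otherwise. Set $M^\circ=(\theta_0,\hat p,v)$, where $\theta_0\in\Theta_0$ represents $\theta$. The hidden labels and the true $v$ are used only in this existence argument.

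*Step 3: the logged law.* Fix $g\in\mathcal G$, a script $x$ over $\Sigma$, and $(t,s)$ with $\mu_{t,s}>0$. Form the reply probe using the true dynamics and logger. Average it over the true law of $(\bar h_t,a_t)$ given $s_t=s$, and call the result $\bar\phi$. It depends on the data only through $g$ and $x$.

Apply Lemma A.3 to the stacks, now naming replies by stack position. Take a union bound over descriptions, pairs $(t,s)$ and sample sizes $N\le nT$. With probability at least $1-\delta/4$, all these functions satisfy
$$d^2_{\bar\phi}(\hat p_e,p_e)\le CD/N_e\qquad\text{whenever }e=e(t,s)\text{ is not rare}.$$
Let hybrid $t$ use $p$ through turn $t$ and $\hat p$ afterwards, with the true dynamics and logger. Hybrids $t$ and $t-1$ give $g$ the means
$$\sum_s\mu_{t,s}\,\mathbb E_x\,p_{e(t,s)}\bar\phi\qquad\text{and}\qquad\sum_s\mu_{t,s}\,\mathbb E_x\,\hat p_{e(t,s)}\bar\phi,$$
where $x$ is drawn from $\hat p$. By (1), (4) and (2), their squared distance is at most
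$$\sum_{s:\ e(t,s)\text{ not rare}}\mu_{t,s}\frac{CD}{N_{e(t,s)}}+S\kappa\le\frac{2CSD}{n}+\frac{\eta^2}2\le\eta^2 .$$
The end hybrids are therefore within $T\eta$. Replacing $\theta$ by $\theta_0$ changes any transcript law by at most $T\eta^2$ in total variation, and so costs at most $T\eta$ in $d_g$. Together with (3), this proves the first claim.

*Step 4: the target value.* Obtain $M^-$ from $M$ by replacing only the rare reply laws with the point mass at $u_0$. A logged conversation visits a rare slot with probability at most $ST\kappa$. Hence $H^2(P_M,P_{M^-})\le2ST\kappa\le\gamma^2$, and
$$|V(M)-V(M^-)|\le\omega(\gamma).$$
Repeat Step 3 between the nonrandom instance $M^-$ and $\hat p$, using $\pi'$ and $g=R$. Rare slots now contribute nothing. An averaged probe is described by $(t,s,x)$ alone, so $D$ can be replaced by $CST\Lambda$. With probability at least $1-\delta/4$, consecutive hybrids have squared distance at most $CST\Lambda/(n\kappa)\le\eta^2$, by (4) and (2). After also replacing $\theta$ by $\theta_0$, we get
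$$|V(M^-)-V(M^\circ)|\le2T\eta+T\eta^2\le3T\eta .$$
The four failure probabilities sum to at most $\delta$. □

### A.4 Proof of Theorem 5.1 and Corollary 5.2

On the event of Lemma A.4, both $\hat M$ and $M^\circ$ are within $3T\eta$ of $P_n$ on every test. They are thus within $6T\eta\le\Delta/2$ of each other. Lemmas A.2 and A.4 give
$$|\hat V-V(M)|\le2\omega(\gamma)+7T\eta\le2\omega(\gamma)+\gamma .$$

For the upper bound in the corollary, assume $m(\varepsilon)<\infty$. Take $\delta=1/4$ and $\gamma=\frac12\min\{\varepsilon,m(\varepsilon)^{-1/2}\}$, so that $\omega(\gamma)\le\varepsilon$.

For the lower bound, take two instances with value gap above $\varepsilon$. An estimator with error at most $\varepsilon/2$ distinguishes them with success probability $3/4$. Therefore
$$\tfrac12\le\mathrm{TV}(P_M^{\otimes n},P_{M'}^{\otimes n})\le\sqrt n\,H(P_M,P_{M'}). \tag{5}$$
Taking the supremum over pairs proves the claim. □

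### A.5 Proof of Theorem 5.3

*The problem.* Let $\mathcal U=[N]$ and $k=\lceil\log_2N\rceil+3$. An element of $\Theta$ specifies a bit $i$ and any distribution on the *types* $j\in\{0,\dots,k\}$ of parity $i$.

The first two turns ignore the act, and both controllers play a fixed act there. The user draws independent types $j_1,j_2$ and replies $u_1\sim p_{j_1}$, $u_2\sim p_{j_2}$, with no signals. The state remembers both types. The third turn has one further slot and three acts:

- *Skip* gives a blank signal.
- *Commit* gives the signal $i$.
- *Probe* gives the signal $i$ if $j_1\ne j_2$. Otherwise it gives heads with probability $j_1/k$, and tails with the remaining probability.

The logger probes if $u_1=u_2$ and skips otherwise. The target commits, and the reward is the indicator of signal $1$. Thus $V=i$, and $S=(k+1)^2$ states suffice.

*Testing.* Take any two instances with bits $0$ and $1$. Let $f_i$ be the law of $u_1$, and let $Q_{i,u}$ be the signal law given $u_1=u_2=u$. Under this conditioning the types are i.i.d. from a posterior $\nu_{i,u}$. If $f_i(u)=0$, choose any posterior of the correct parity.

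Fix $u$ and put $b_i=1-\sum_j\nu_{i,u}(j)^2$. Signal $i$ has probability $b_i$ in instance $i$ and zero in the other. So $\mathrm{TV}(Q_{0,u},Q_{1,u})\ge\max_ib_i$.

Suppose both $b_i<1/(8k)$. The most likely type $j_i^*$ has posterior mass at least $1-b_i$, so the probability of heads is within $2b_i$ of $j_i^*/k$. The two types have different parities, so the head probabilities differ by at least $1/(2k)$.

In either case $H_u:=H(Q_{0,u},Q_{1,u})\ge1/(8k)$. Discard the third reply and keep only the terms with $u_1=u_2$:
$$H^2\ge\sum_u\big[f_0^2+f_1^2-2f_0f_1(1-H_u^2/2)\big]\ge\sum_u\frac{f_0^2+f_1^2}{2}H_u^2\ge\frac1{64k^2N}.$$
The last step uses $\sum_uf_i(u)^2\ge1/N$. Hence $m(\varepsilon)\le64k^2N$.

*Estimation.* For each bit $i$, give every $u\in[N]$ an independent type $j(u)$, distributed as $\mathrm{Bin}(k,1/2)$ conditioned on parity $i$. Let the type distribution be the empirical distribution of these labels. For each type $j$ that occurs, let $p_j$ be uniform on $\{u:j(u)=j\}$. Make all other reply laws constant.

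Then $u_1,u_2$ are independent and uniform, and a probe at $u$ flips a coin of bias $j(u)/k$. The two bias distributions have equal moments below order $k$, since $\sum_j(-1)^j\binom kjj^d=0$ for $d<k$. Given all replies, the signals therefore have the same law under both priors unless some $u$ is probed at least $k$ times.

For $n\le N^2$, that event has probability at most
$$N\binom nkN^{-2k}\le N/k!\le1/4 .$$
The two data laws are within $1/4$ in total variation, while the values are $0$ and $1$. Error below $1/2$ with probability $3/4$ is impossible. □

*Dependence on the number of acts.* Take $T=S=2$, one reply, visible states, and transitions that depend only on the turn and the act. The logger chooses two independent uniform acts. The target chooses one uniform act twice and earns $\mathbf 1\{s_1=s_2\}$. Replacing one turn at a time gives $|V-V'|\le2\,\mathrm{TV}(P_M,P_{M'})$, so $m(\varepsilon)\le4\varepsilon^{-2}$.

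Now let $s_1$ be a uniformly random function of the act, and let $s_2$ follow either the same function or its complement. The values are $1$ and $0$. The logs have the same law unless some act appears at both turns somewhere in the sample, which has probability at most $n^2/A$. Hence $n^*(\varepsilon)\ge\sqrt{A/2}$ for $\varepsilon<1/2$.

### A.6 Proof of Theorem 5.4

Fix two instances $M^1,M^2$ and a turn $t$. In both instances, multiply every reply law of that turn by the same function $r(u)\ge0$. Keeping these laws normalized imposes at most $2S$ linear equations on $r$.

Every transcript probability, under either controller, is multiplied by $r(u_t)$. So both $V(M^1)-V(M^2)$ and $H^2(P_{M^1},P_{M^2})$ are linear in $r$.

Minimize $H^2$ subject to normalization and an unchanged value gap. This linear program is feasible at $r\equiv1$ and bounded below. It has at most $2S+1$ equations, so some optimal solution has at most $2S+1$ nonzero coordinates.

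Repeating this at each turn gives a pair with the same value gap, no larger Hellinger distance, and at most $2S+1$ replies per turn between them. Applying (5) to this pair gives $m(\varepsilon)\le4n_{\rm tab}(\varepsilon/2)$. Corollary 5.2 gives the rest. □

### A.7 Proof of Theorem 5.5

Deleting the tags from a tagged instance gives an untagged instance. Its logger is the conditional average of the original logger given the untagged full history, and still dominates $\alpha$. Values are unchanged and Hellinger distances do not increase. The tagged testing complexity is thus at most $m$, which proves the upper bound.

For the converse, choose untagged instances with value gap above $\varepsilon$ and $H^2<1/(16n)$. Discard a few tags so that $N$ is divisible by the number of slots. Partition the tags uniformly at random into equal blocks, one per slot. Each slot appends a uniform tag from its block.

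The turn and tag determine the state. The original logger can therefore be written as a function of the visible history, and the instance is transparent.

Condition on the untagged conversations and their states. A tag repeats with probability at most $(nT)^2ST/N$, which is below $1/8$ for large $N$. Given no repetition, symmetry makes the tags a uniform sequence of distinct elements. Each averaged data law is thus within $1/8$ of the untagged law with such a sequence attached independently.

The two data laws are within $1/4+\sqrt n\,H<1/2$ in total variation. This rules out the stated accuracy. □

### A.8 Proof of Corollary 5.6

By Theorem 5.1, it suffices to bound $\omega$. We show that
$$\omega(\gamma)\le3K^{3/2}\gamma^{c(\rho)}\qquad(0<\gamma\le1) \tag{6}$$
for some $c(\rho)>0$. Since $S=KA$ and $A\le\rho$, the corollary follows. The argument uses analytic continuation in a retention probability, an idea from lossy population recovery (Moitra & Saks, 2013; Polyanskiy et al., 2017).

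Take two instances with $H\le\gamma$. Index their $2K$ intents by $j$, and let $c_j$ be the prior weights, negated for the second instance. Let $Q_j$ be the target transcript law under intent $j$. Fix a reference intent $i$. On the support of $Q_i$, define
$$F_\sigma(\tau)=\sum_jc_j\prod_t\big(1+\sigma(L_{j,t}-1)\big),\qquad L_{j,t}=\frac{p_{t,j,a_t}(u_t)}{p_{t,i,a_t}(u_t)},$$
and put $f(\sigma)=\mathbb E_{Q_i}|F_\sigma|^{1/2}$.

*Small real $\sigma$.* Let $0\le\sigma\le1/\rho$, and run $\pi'$ alongside one logged conversation. If its act at turn $t$ equals the logged act, copy the logged reply with probability $\sigma/\pi_b(a_t\mid h_t)$. Whenever no reply is copied, draw one from intent $i$.

Given both pasts and the target's act, a reply is copied with probability exactly $\sigma$. Under intent $j$, the target therefore faces the reply laws $\sigma p_{t,j,a}+(1-\sigma)p_{t,i,a}$. The transformation does not depend on $j$. It maps $P_M-P_{M'}$ to a signed measure equal to $F_\sigma Q_i$ on the support of $Q_i$. Data processing gives $\mathbb E_{Q_i}|F_\sigma|\le2\gamma$, so $f(\sigma)\le\sqrt{2\gamma}$.

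*Complex $\sigma$.* Let $\mathcal D$ be the set of $\sigma$ with real part $x\in(0,1.1)$ and imaginary part $y$ satisfying $|y|<x/7$. For real $b\ge-1$,
$$(1+xb/2)^4-(1+xb)^2=\tfrac14x^2b^2\big(2+2xb+\tfrac14x^2b^2\big)\ge\tfrac1{40}x^2b^2\ge y^2b^2 .$$
Thus $|1+\sigma b|^{1/2}\le1+xb/2$. Under $Q_i$, the conditional mean of $L_{j,t}$ given the past is at most one. Successive conditioning gives
$$\mathbb E_{Q_i}\prod_t|1+\sigma(L_{j,t}-1)|^{1/2}\le1 .$$
Hence $f\le\sum_j|c_j|^{1/2}\le2\sqrt K$ on $\mathcal D$.

*Continuation.* The function $\log f$ is subharmonic, unless $f\equiv0$, since $f$ is a finite positive combination of square roots of moduli of polynomials. We use the two-constants theorem (Ransford, 1995, §4.3). It states that if a subharmonic function is at most $B$ on a domain, and at most $B'\le B$ on a boundary set of harmonic measure $w$ at a point, then its value there is at most $wB'+(1-w)B$.

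Apply it at $\sigma=1$ in $\mathcal D\setminus[1/(2\rho),1/\rho]$. The removed segment has positive harmonic measure, which depends only on $\rho$ and which we call $2c(\rho)$. We obtain $f(1)\le2\sqrt K\gamma^{c(\rho)}$.

Finally, assign each transcript to an index $i$ maximizing $Q_i(\tau)$. For that reference, $|F_1|\le\sum_j|c_j|=2$, so $|F_1|\le\sqrt2\,|F_1|^{1/2}$. Summing over the $2K$ references gives
$$\Big\|\sum_jc_jQ_j\Big\|_1\le4\sqrt2\,K^{3/2}\gamma^{c(\rho)}.$$
The value gap is at most half this norm, which proves (6). □
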